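# Steps or ramps? The resolution limit for telling changes in slope from changes in mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-series that moves between flat stretches can be modelled by changes in mean, so that each transition is a step, or by changes in slope, so that each is a short ramp. We ask how many transitions are needed to tell these models apart when their times are unknown and no single ramp is long enough to be seen. Take $m$ transitions of height $\delta$ and duration $w$ in Gaussian noise of variance $\sigma^2$, with $\epsilon=w\delta^2/\sigma^2$ small. We show that the minimax power of a level-$\alpha$ test is asymptotically $\Phi(\sqrt I-z_\alpha)$, where $I$ has an exact formula close to $m\epsilon^3/1512$. Known times would give $I$ of order $m\epsilon$. We construct a test that attains this power at cost $O(n\log n)$ for $n$ observations. We also show that least squares can lose all of this information. In a regime where our test has power as close to one as we like, no test based on the best piecewise-constant and continuous piecewise-linear fits does better than guessing.

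## 1 Introduction

Signals that rest at one level and then move quickly to another are common in biophysics, where they arise from molecular motors (Sowa et al., 2005; Little et al., 2011) and protein folding (Chung et al., 2012). The time taken by a move is of scientific interest, but it is often too short to see in any one event.

Our motivation is the analysis of a bacterial flagellar motor by Maidstone, Fearnhead and Letchford (2017). The angle of the motor had previously been fitted by a piecewise-constant mean. They argue that rotation takes time, and fit a continuous piecewise-linear mean using their CPOP algorithm. They support this choice by comparing the residual sums of squares of the best fits under each model. This raises two questions. How short can the periods of rotation be before no method can distinguish the models? And does comparing the best fits reach that limit?

A ramp of height $\delta$ lasting $w$ observations consists of two changes in slope, of size $\delta/w$, a distance $w$ apart. The consistency results for changes in slope (Baranowski et al., 2019; Zheng et al., 2022) require the cubed segment length times the squared change in slope to exceed a multiple of $\sigma^2\log n$. For a ramp this means that $\epsilon=w\delta^2/\sigma^2$ must be at least of order $\log n$. We show that by pooling $m$ transitions the models can be distinguished down to $\epsilon$ of order $m^{-1/3}$, and no further. We also find the exact constant.

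The cube has a simple informal explanation. A ramp is the average of $w$ steps, so when its time is unknown it cannot be recognised from first moments. It has less energy than a step at scale $w$, by an amount of order $\epsilon$ in units of $\sigma^2$. However, its time is uncertain over about $\sigma^2/\delta^2$ observations, or $1/\epsilon$ stretches of length $w$. The noise energy in these stretches fluctuates by $\epsilon^{-1/2}$. Each transition therefore has a signal-to-noise ratio of order $\epsilon^{3/2}$.

The closest applied work is that of Chung et al. (2012). They measure folding times from photon data by pooling likelihoods for instantaneous and gradual transitions over many events. Hušková (1999) contrasts gradual and abrupt changes when estimating a single changepoint. The closest theory is for multi-reference alignment (Perry et al., 2019; Bandeira et al., 2020), from which we borrow an expansion in moment tensors. A sample size of order $\sigma^6$ also occurs there, because a signal of fixed length must be recovered from third moments. Here second moments suffice, and the extra factor comes from the posterior distribution of a changepoint, whose Brownian limit is classical (Ibragimov and Has'minskii, 1981). We know of no earlier determination of the rate or the constant for our problem.

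Section 2 sets up the testing problem and Section 3 describes our test. Section 4 shows that it is optimal and compares it with least squares. Section 5 discusses the scope of the results, and the appendices contain the proofs.

## 2 Model Definition

We observe $y_t=\mu_t+Z_t$ for $t=1,\dots,n$, where the $Z_t$ are independent $N(0,\sigma^2)$. We take $\sigma$ as known and scale the data so that $\sigma=1$. Let $r_w(j)=\min\{1,\max(0,j/w)\}$, and consider means of the form

$$\mu_t=\phi_0+\sum_{i=1}^m\delta_i\,r_w(t-\tau_i),\tag{1}$$

with integer times $\tau_i$. For $w=1$ this is a staircase with $m$ changes in mean. For an integer $w\ge2$ it is a continuous piecewise-linear function with $2m$ changes in slope.

Fix heights with $\delta\le|\delta_i|\le K\delta$, where $K$ is a constant. Let $\mathcal M_w$ be the set of means (1) with $\tau_{i+1}-\tau_i\ge\Delta$ for $i=0,\dots,m$, where $\Delta$ is an integer, $\tau_0=0$ and $\tau_{m+1}=n$. We test $\mathcal M_1$ against $\mathcal M_w$ for a given $w\ge2$. All parameters except $K$ and the level $\alpha$ may depend on $n$, and we assume

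$$m\to\infty,\qquad \epsilon=w\delta^2\to0,\qquad \frac{\Delta\delta^2}{(\log n)^3}\to\infty,\qquad n\ge(2m+1)\Delta.\tag{2}$$

Thus each transition can be detected, but its shape cannot be seen. The duration $w$ may be fixed or growing.

Let $J,J'$ be independent and uniform on $\{0,\dots,w-1\}$, so that $r_w(j)=\Pr(J<j)$. Define

$$k(d)=\sum_{j\in\mathbb Z}r_w(j)\{1-r_w(j+|d|)\}=E(J-J'-|d|)_+ .$$

This equals $\{(w-|d|)^3-(w-|d|)\}/(6w^2)$ for $|d|\le w$, and is zero otherwise. Our results are in terms of

$$\kappa_w=\sum_{d\in\mathbb Z} k(d)^2=\frac{(w^2-1)(10w^4+17w^2-18)}{1260\,w^3},\qquad I=\frac{\kappa_w}{12}\sum_{i=1}^m\delta_i^6 .$$

For every $w\ge2$, $\kappa_w$ is within 4% of $w^3/126$. So $I\approx m\epsilon^3/1512$ when all $|\delta_i|=\delta$.

## 3 Testing for Ramps

We divide time into blocks of length $B=\lceil w\epsilon^{-2/3}\rceil$, using a grid with a uniformly random offset. Write $\mathbf y_b$ for the data in block $b$. A block is much longer than a ramp, but much shorter than the uncertainty in its time. We use the block sums to decide where to look, and the variation within blocks to measure shape. These two parts of the data are independent.

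### 3.1 A Statistic for Each Block

Let $a$ be the even sequence with $a(0)=0$ and $a(d+1)-2a(d)+a(d-1)=k(d)$. Put $V=\lceil w\epsilon^{-1/2}\rceil$ and $\psi_s=\min\{1,s/V,(B-s)/V\}$ for $s=0,\dots,B$. Define a symmetric $B\times B$ matrix $A$ by

$$x^TAx=\sum_{s,t=1}^{B-1}\psi_s\psi_t\,a(s-t)\,(x_{s+1}-x_s)(x_{t+1}-x_t).$$

Only products of different increments appear, so this form vanishes on a step of any height at any position.

**Lemma 3.1.** *The matrix $A$ has the following properties.*

1. *$A\mathbf 1=0$, and $x^TAx=0$ if $x$ has at most one non-zero increment.*
2. *If $x_t=\phi+\theta r_w(t-\tau)$ then $0\le x^TAx\le\theta^2\kappa_w$, with equality on the right when $V\le\tau\le B-V-w$.*
3. *As $\epsilon\to0$, $\|A\|_F^2\sim B\kappa_w$ and $\|A\|_{\rm op}=o(\|A\|_F)$.*

The proof is in Appendix A.

### 3.2 Weighting the Blocks

We first locate the transitions roughly, using moving sums. Let $\ell$ be the largest multiple of $B$ not exceeding $\Delta/8$. For each block end-point $s\in[\ell,n-\ell]$ put

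$$\hat\delta(s)=\bar y_{s+1:s+\ell}-\bar y_{s-\ell+1:s},\qquad \hat\phi(s)=\bar y_{s-\ell+1:s+\ell},$$

where a bar denotes an average. Retain $s$ if $|\hat\delta(s)|$ is at least $\delta/2$ and is the largest such value within distance $3\ell$.

For each retained $s$, and each block $b$ in $(s-\ell,s+\ell]$ with right end-point $e_b$, set

$$\hat p_b\propto\exp\Big\{-\hat\delta(s)\sum_{t=s-\ell+1}^{e_b}\big(y_t-\hat\phi(s)\big)\Big\},\qquad v_b=\hat\delta(s)^2\,\hat p_b .$$

The $\hat p_b$ are normalised to sum to one over these blocks, and estimate the posterior probability that the transition is in block $b$. All other blocks have $v_b=0$. Our statistic is

$$S=\frac{\sum_b v_b\,(\mathbf y_b^TA\mathbf y_b-\operatorname{tr}A)}{\big(2B\kappa_w\sum_b v_b^2\big)^{1/2}},$$

with $S=0$ if no point is retained. We reject the staircase when $S>z_\alpha$, the upper $\alpha$ point of the standard normal distribution. We call this procedure SORT, for Step Or Ramp Test. Its inputs are $w$ and the lower bounds $\delta$ and $\Delta$. It does not use the number, times, levels or individual heights of the transitions.

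### 3.3 Computational Cost of SORT

The weights need only cumulative sums and sliding maxima, at cost $O(n)$. Each block statistic is a Toeplitz form in the tapered increments, and costs $O(B\log B)$ using the fast Fourier transform. The total is $O(n\log n)$.

## 4 Statistical Performance of SORT

### 4.1 The Resolution Limit

**Theorem 4.1.** *Under (2), SORT rejects with probability $\alpha+o(1)$ uniformly over $\mathcal M_1$, and with probability $\Phi(\sqrt I-z_\alpha)+o(1)$ uniformly over $\mathcal M_w$.*

**Theorem 4.2.** *Under (2), any test whose size over $\mathcal M_1$ is at most $\alpha+o(1)$ has minimum power over $\mathcal M_w$ at most $\Phi(\sqrt I-z_\alpha)+o(1)$. This holds even if the test is given $\phi_0$ and all the heights.*

These are proved in Appendices B.2 and B.3.

For equal heights, 80% power at the 5% level therefore needs asymptotically about $9350/\epsilon^3$ transitions. If the mid-points of the transitions were known and $w$ were large, $I$ would be replaced by the squared distance $m\epsilon/12$ between the two means, and $74/\epsilon$ transitions would do. In the original units, the shortest duration that can be resolved is

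$$w\approx 21\,\frac{\sigma^2}{\delta^2}\,m^{-1/3}.$$

Sampling faster does not help if the underlying noise is white, since it multiplies $w$ and $\sigma^2$ by the same factor.

### 4.2 Comparison with Least Squares

We now consider three least-squares fits, each given the correct number of changes:

- the best piecewise-constant mean with $m$ changepoints;
- the best mean of the form (1) with the true duration $w$, and with $\phi_0$, the heights and the times free;
- the best continuous piecewise-linear mean with $2m$ changepoints.

The last is the output of CPOP, with a constant penalty per change, whenever it selects $2m$ changepoints. Each fit $g$ is a projection, so its residual sum of squares is $\|y\|^2-\|g\|^2$. Differences in residual sum of squares are therefore functions of the fits. So are the estimated durations and velocities.

**Theorem 4.3.** *Assume (2), and also that $I$ is bounded, $\epsilon(\log n)^3\to0$ and $\Delta\delta^2/(m\log n)^3\to\infty$. Consider any test that depends on the data only through the three fits. If its size over $\mathcal M_1$ is at most $\alpha+o(1)$, then its minimum power over $\mathcal M_w$ is at most $\alpha+o(1)$.*

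This is proved in Appendix B.4.

For example, take $w=2$, $\delta_i=\delta=(4800/m)^{1/6}$, $\Delta=m^4$ and $n=(2m+1)\Delta$. Then $I=25$. At the 5% level SORT has limiting power above 0.999, while no test based on the fits can guarantee more than 0.05.

The reason is that least squares uses the fine detail of the data only near its own estimate of each changepoint. The information about duration is spread over all the places where the changepoint could plausibly be.

## 5 Discussion

For short transitions, the choice between changes in mean and changes in slope is governed by the single number $I$. It can be made optimally by averaging over the changepoint locations, whereas maximising over them can discard the evidence.

The linear shape is not essential. The proofs of Theorems 4.1 and 4.2 use only that $r_w(j)=\Pr(J<j)$ for some $J$ on $\{0,\dots,w-1\}$, and that $\kappa_w$ is of order $w^3$. They therefore cover any monotone transition with these properties, with $\kappa_w=\sum_d\{E(J-J'-|d|)_+\}^2$.

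Our results are asymptotic, and assume independent Gaussian noise of known variance. They do not contradict the conclusion of Maidstone et al. (2017) for the flagellar data, where periods of rotation may be long enough to be seen individually. Theorem 4.3 concerns fits with the correct numbers of changes, and it does not determine how many transitions those fits would need.

## Appendix A: Properties of the Quadratic Form

We prove Lemma 3.1. Part 1 follows from the definition of $A$ and $a(0)=0$.

We have $\sum_dk(d)=E(J-J')_+^2\le w^2$. For $d\ge0$,
$$a(d+1)-a(d)=k(0)/2+k(1)+\dots+k(d)\in[0,w^2],$$
so $0\le a(d)\le w^2|d|$ for all $d$.

Write $\nabla^2$ for the centred second difference. Since $k(d)=\frac12(E|J-J'-d|-|d|)$, we have $\nabla^2k(d)=\Pr(J-J'=d)-1\{d=0\}$. Summation by parts gives

$$Ea(J-J')=\sum_d a(d)\nabla^2k(d)=\sum_d k(d)\nabla^2a(d)=\kappa_w .$$

A ramp has $w$ consecutive increments equal to $\theta/w$. As $a\ge0$ and $0\le\psi\le1$, part 2 follows.

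For part 3, put $\psi'_s=\psi_s-\psi_{s-1}$ and $d=s-t$. Then

$$A_{st}=-\psi_s\psi_tk(d)+\psi'_s\psi_t\{a(d-1)-a(d)\}+\psi_s\psi'_t\{a(d+1)-a(d)\}+\psi'_s\psi'_ta(d).$$

The first term has operator norm at most $w^2$. Its squared Frobenius norm is $\sim B\kappa_w$, because $w$ and $V$ are $o(B)$. Since $\sum_s\psi_s'^2=2/V$, the other terms together have Frobenius norm at most $2w^2\sqrt{2B/V}+2w^2B/V$. Both this bound and $w^2$ are $o(\sqrt{Bw^3})$. ∎

## Appendix B: Proofs

Throughout, $\theta\in[\delta,K\delta]$ is the absolute height of one transition and $\rho=\theta^2B$. Thus $\rho\asymp\epsilon^{1/3}\to0$ and $w/B=o(\rho)$. When studying one transition we subtract its initial level, and change sign if necessary, so that it goes from $0$ to $\theta$. Limits hold along arbitrary sequences of heights and signals, and hence uniformly.

Let $\mathcal E$ be the event that $|\sum_{t\in\mathcal J}Z_t|\le\sqrt{6|\mathcal J|\log n}$ for every interval $\mathcal J$. A union bound gives $\Pr(\mathcal E)\to1$.

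### B.1 The Posterior Distribution of One Step

Take a window of $N$ blocks, with $N\rho\to\infty$ and time counted from its start. Let $\nu_b$ be the law of the data when the mean is $0$ on blocks $1,\dots,b$ and $\theta$ afterwards, and let $\nu=N^{-1}\sum_{b=1}^N\nu_b$. Put

$$X(u)=-\theta\sum_{t\le u}(y_t-\theta/2),\qquad p_b=\frac{e^{X(bB)}}{\sum_{c=1}^Ne^{X(cB)}}=\frac1N\frac{d\nu_b}{d\nu}.$$

**Lemma B.1.**

1. *For each $q\ge1$, $E_{\nu_b}\max_cp_c^q\le C_q\rho^q$ for all $b$.*
2. *If $\rho\min(b,N-b)\to\infty$, then $E_{\nu_b}p_b\sim\rho/6$ and $E_{\nu_b}\sum_cp_c^2\sim\rho/6$.*
3. *$E_\nu\sum_cp_c^2\sim\rho/6$.*

**Proof.** Under $\nu_b$ we may write
$$X(cB)-X(bB)=\xi(\rho(c-b)),\qquad \xi(u)=W(u)-|u|/2,$$
where $W$ is a two-sided Brownian motion. Let $\omega_j$ be the oscillation of $\xi$ on $[j-1,j+2]$.

Suppose $\rho(c-b)\in[j,j+1]$. At least $1/\rho$ indices lie within $1/\rho$ of $c$, so $p_c\le\rho e^{\omega_j}$. Also $p_c=p_be^{\xi(\rho(c-b))}\le\rho e^{\omega_0+\omega_j+\xi(j)}$. Together these give

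$$\max_c(p_c/\rho)^q\le\sum_{j\in\mathbb Z}e^{q(\omega_0+\omega_j)}e^{\xi(j)/4}.$$

The $\omega_j$ have exponential moments bounded uniformly in $j$, and $Ee^{\xi(j)/2}=e^{-|j|/8}$. Part 1 follows by Cauchy–Schwarz.

Let $\Gamma_j=\int_{\mathbb R}e^{j\xi(u)}du$. In the setting of part 2, convergence of Riemann sums gives $p_b/\rho\to1/\Gamma_1$ and $\sum_cp_c^2/\rho\to\Gamma_2/\Gamma_1^2$ almost surely. Both are at most $\max_cp_c/\rho$, so their means converge too.

By Dufresne (1990), $\int_0^\infty e^{\xi(u)}du$ has the law of $2/E_1$, with $E_1$ standard exponential. Taking an independent copy $E_2$ for the negative half-line,

$$E(1/\Gamma_1)=E\,\frac{E_1E_2}{2(E_1+E_2)}=\frac16 .$$

Here we used that $E_1+E_2$ has mean 2 and is independent of the uniform variable $E_1/(E_1+E_2)$. Finally,

$$\frac1N\sum_bE_{\nu_b}\sum_cp_c^2=E_\nu\sum_cp_c^2=\frac1N\sum_bE_{\nu_b}p_b .$$

Divide by $\rho$ and take limits, using part 1 for the vanishing proportion of $b$ near the ends. This gives part 3 and $E(\Gamma_2/\Gamma_1^2)=1/6$, which completes part 2. ∎

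### B.2 Proof of Theorem 4.1

**The noise.** Condition on the offset and the block sums, which fixes the weights. Write

$$\mathbf y_b^TA\mathbf y_b-\operatorname{tr}A=(\mathbf Z_b^TA\mathbf Z_b-\operatorname{tr}A)+2\boldsymbol\mu_b^TA\mathbf Z_b+\boldsymbol\mu_b^TA\boldsymbol\mu_b .$$

As $A\mathbf 1=0$, the conditioning does not affect the joint law of these terms.

The weighted sum of the first terms is a centred Gaussian quadratic form with variance $2\|A\|_F^2\sum_b v_b^2$. Its ratio of operator to Frobenius norm is at most $\|A\|_{\rm op}/\|A\|_F\to0$. By Lyapunov's theorem it is asymptotically normal, for any weights that are not all zero.

The weighted sum of the second terms has variance at most $4K^2\delta^2B\|A\|_{\rm op}^2\sum_b v_b^2$, which is negligible. Hence, provided some point is retained,

$$S=S_0+\frac{\sum_bv_b\,\boldsymbol\mu_b^TA\boldsymbol\mu_b}{(2B\kappa_w\sum_bv_b^2)^{1/2}},\qquad S_0\Rightarrow N(0,1).\tag{3}$$

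Under $\mathcal M_1$ the fraction is exactly zero.

**The rough estimates.** Put $\eta=\{\log n/(\Delta\delta^2)\}^{1/2}$, so that $\eta\log n\to0$ and $B/\ell=O(\eta)$. On $\mathcal E$, under either hypothesis,
$$\hat\delta(s)=\delta_i(1-|s-\tau_i|/\ell)_++O(\eta\delta),$$
where $\tau_i$ is the transition nearest to $s$. So exactly one point is retained for each transition, and it is within $O(\eta\ell)$ of $\tau_i$. At that point $\hat\delta$ and $\hat\phi$ are within $O(\eta\delta)$ of the true height and mid-level. In particular, (3) now gives the claim about size.

**The weights.** Let $b_i$ be the block containing $\tau_i$. Define $p_b$ as in B.1, using the true height and level, on the window of blocks within $\ell/2$ of $\tau_i$. Set $p_b=0$ outside these windows.

Consider a block at distance $u=B|b-b_i|\le2\ell$. On $\mathcal E$ its true exponent, relative to that of $b_i$, is
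$$-\delta_i^2u/2+O(\delta\sqrt{u\log n})+o(1).$$
Using the estimated height and level changes this by $O(\eta\delta^2u+\eta\delta\sqrt{u\log n})$.

Take a large constant $C_0$. When $\delta^2u\le C_0\log n$ the change is $o(1)$, and otherwise both exponents are below $-10\log n$. Thus, uniformly,

$$v_b=(1+o(1))\,\delta_i^2\{p_b+O(n^{-10})\}.$$

The additive error is negligible because $\delta^2\ge1/n$.

For a fixed offset, the vectors $(p_b)$ for different transitions are independent. Within a window the true mean differs from that of $\nu_{b_i}$ at no more than $2B$ points. This alters each $p_b$ by a factor $1+O(\rho)$. Lemma B.1 and Chebyshev's inequality therefore give

$$\sum_bv_b^2=(1+o_P(1))\frac B6\sum_i\delta_i^6,\qquad \sum_i\delta_i^2v_{b_i}=(1+o_P(1))\frac B6\sum_i\delta_i^6 .$$

Under $\mathcal M_w$, transition $i$ contributes exactly $\kappa_w\delta_i^2v_{b_i}$ to the numerator in (3), unless it is within $V+w$ of a block boundary. The random offset makes this exception have probability $O(V/B)=o(1)$. By Lemmas 3.1(2) and B.1(1), the exceptions alter the numerator by $o_P(\kappa_wBm\delta^6)$. The fraction in (3) is therefore $(1+o_P(1))\sqrt I$. ∎

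### B.3 Proof of Theorem 4.2

**One block.** Let $\tau$ be uniform on $\{0,\dots,B-w\}$ and independent of $J$. Define a random ramp and a random step in $\mathbb R^B$ by
$$x_t=r_w(t-\tau),\qquad x'_t=r_1(t-\tau-J).$$
Then $E(x'\mid\tau)=x$. For $z\in\mathbb R^B$ let

$$f(z)=Ee^{\theta\langle x',z\rangle-\theta^2\|x'\|^2/2},\qquad h(z)=Ee^{\theta\langle x,z\rangle-\theta^2\|x\|^2/2}-f(z).$$

Norms of functions of $z$ are taken under the standard Gaussian law. Let $\Pi$ be the orthogonal projection onto vectors that are affine in $t$, and let $\Pi^\perp$ be its complement. Put $\lambda^2=\theta^4\kappa_w/(2B)$.

**Lemma B.2.** *We can write $h=h^\circ+\bar h+\tilde h$ so that, for each fixed $q\ge2$:*

- *$h^\circ$ is a centred function of $\Pi^\perp z$, with $\|h^\circ\|_2\sim\lambda$ and $\|h^\circ\|_q=O(\lambda)$;*
- *$\|\bar h\|_q=O(\lambda\sqrt{w/B})$;*
- *$E(\tilde h\mid\Pi z)=0$ and $\|\tilde h\|_q=o(\lambda)$.*

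**Proof.** The degree-$j$ term in the Hermite expansion of $h$ has squared $L^2$ norm $\theta^{2j}\|M_j\|_F^2/j!$, where $M_j=Ex^{\otimes j}-Ex'^{\otimes j}$. The terms of degree 0 and 1 vanish. Taking the conditional expectation given $\Pi z$ replaces $M_j$ by $\Pi^{\otimes j}M_j$. By hypercontractivity, the $L^q$ norm of a degree-$j$ term is at most $(q-1)^{j/2}$ times its $L^2$ norm (Janson, 1997, Chapter 5).

For $t_1\le\dots\le t_j$, the corresponding entry of $M_j$ is $E\{x_{t_1}(x_{t_2}\cdots x_{t_j}-1)\}$. Only values with $t_2-w<\tau<t_1$ contribute. So each entry is at most $2w/B$ in modulus, and at most $j^2wB^{j-1}$ entries are non-zero. The range of $\Pi$ has an orthonormal basis of two vectors with entries at most $\sqrt{3/B}$ in modulus. Hence

$$\theta^{2j}\|M_j\|_F^2\le Cj^2\rho^{j-2}\lambda^2,\qquad \theta^{2j}\|\Pi^{\otimes j}M_j\|_F^2\le C6^jj^4\rho^{j-2}\lambda^2\,\frac wB .$$

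Take $\bar h=E(h\mid\Pi z)$. Summing the norms given by the second bound proves the claim for $\bar h$. By the first bound, the terms of $h$ with $j\ge3$ have total $L^q$ norm $O(\lambda\sqrt\rho)$.

For $j=2$ we have $0\le-M_2(s,t)\le k(s-t)/(B-w+1)$, with equality on the right if $w\le s,t\le B-w$. Thus $\|M_2\|_F^2\sim\kappa_w/B$ and $\|M_2\|_{\rm op}=O(w^2/B)=o(\|M_2\|_F)$.

Since $\Pi$ has rank two, $M^\circ=\Pi^\perp M_2\Pi^\perp$ satisfies $\|M_2-M^\circ\|_F=o(\|M_2\|_F)$. Now take $h^\circ=\frac12\theta^2(z^TM^\circ z-\operatorname{tr}M^\circ)$ and $\tilde h=h-h^\circ-\bar h$. ∎

**One transition.** In the window of B.1, choose a block uniformly. Let the mean be $0$ before it and $\theta$ after it. On the block itself let the mean be $\theta x'$ or $\theta x$, and call the resulting laws $P$ and $Q$ respectively. Then

$$G=\frac{dP}{d\nu}=\sum_bp_bf(\mathbf y_b),\qquad H=\frac{d(Q-P)}{d\nu}=\sum_bp_bh(\mathbf y_b).$$

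Norms of functions of the whole window are taken under $\nu$. Under $\nu_b$ the vector $\mathbf y_b$ is standard Gaussian. So for any function $F$, Jensen's inequality gives

$$\Big\|\sum_bp_bF(\mathbf y_b)\Big\|_q\le\|F\|_q .\tag{4}$$

The function $f$ is a mixture of mean-one lognormal variables with log-variance at most $\rho$. By (4) and convexity, $\|G-1\|_q=O(\sqrt\rho)$ and $\|1/G\|_q=O(1)$.

Let $U=(\Pi\mathbf y_b)_b$. The $p_b$ are functions of $U$. Under $\nu$, the vectors $\Pi^\perp\mathbf y_b$ are independent of each other and of $U$. If $E(F\mid\Pi z)=0$, we can therefore apply the Marcinkiewicz–Zygmund inequality conditionally on $U$. Following this by Jensen's inequality, Cauchy–Schwarz and Lemma B.1(1),

$$\begin{aligned}E_\nu\Big|\sum_bp_bF(\mathbf y_b)\Big|^q&\le C\,E_\nu\Big(\sum_bp_b^2F(\mathbf y_b)^2\Big)^{q/2}\\&\le\frac CN\sum_bE_{\nu_b}\,p_b^{q/2}|F(\mathbf y_b)|^q\le C'\rho^{q/2}\|F\|_{2q}^q .\end{aligned}\tag{5}$$

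Put $T=\sum_bp_bh^\circ(\mathbf y_b)$ and $\iota=\lambda^2\rho/6=\kappa_w\theta^6/12$. Apply (4) to $\bar h$, recalling that $w/B=o(\rho)$, and apply (5) to $\tilde h$ and $h^\circ$. This gives

$$\|H-T\|_q=o(\sqrt\iota),\qquad \|T\|_q=O(\sqrt\iota),\qquad E_\nu T^2=\|h^\circ\|_2^2\,E_\nu\sum_bp_b^2\sim\iota .\tag{6}$$

The likelihood ratio is $L=dQ/dP=1+H/G$. By Hölder's inequality,

$$E_P(L-1)^2=E_\nu(H^2/G)\sim\iota,\qquad E_P(L-1)^4=E_\nu(H^4/G^3)=O(\iota^2).\tag{7}$$

**All transitions.** Let window $i$ consist of $\lfloor\Delta/B\rfloor$ blocks starting just after time $(2i-1)\Delta$. Place transition $i$ in it as above, independently over $i$. This defines mixtures $\mathbf P$ over $\mathcal M_1$ and $\mathbf Q$ over $\mathcal M_w$. The means agree outside the windows, so $d\mathbf Q/d\mathbf P=\prod_iL_i$, with independent factors.

Passing to a subsequence, we may assume $I\to I_0<\infty$, since there is nothing to prove if $I\to\infty$. Under $\mathbf P$ the variables $\zeta_i=L_i-1$ are centred. By (7), $\sum_iE\zeta_i^2\to I_0$ and $\sum_iE\zeta_i^4\to0$. Hence $\sum_i\zeta_i\Rightarrow N(0,I_0)$, while $\sum_i\zeta_i^2\to I_0$ and $\max_i|\zeta_i|\to0$ in probability. A Taylor expansion gives

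$$\log\frac{d\mathbf Q}{d\mathbf P}\Rightarrow N(-I_0/2,\,I_0).$$

By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $\mathbf P$ and $\mathbf Q$ are mutually contiguous and the limit under $\mathbf Q$ is $N(I_0/2,I_0)$. The Neyman–Pearson lemma then bounds the power under $\mathbf Q$ by $\Phi(\sqrt{I_0}-z_\alpha)+o(1)$. The minimum power over $\mathcal M_w$ is no larger. ∎

### B.4 Proof of Theorem 4.3

We use the mixtures of B.3, and show that the laws of the three fits under $\mathbf P$ and $\mathbf Q$ merge in total variation. The fits can be computed from coarse summaries of the blocks, together with the full data in a few blocks. The idea that a quantity computed from few of its inputs is nearly independent of a widely spread low-degree polynomial is taken from Schramm and Steif (2010).

Let $D=\lceil C_1m\log n/\delta^2\rceil$ for a large constant $C_1$. In Steps 1 and 2 we work under $\mathbf P$, on the event that $\mathcal E$ holds and no $\tau_i$ is within $4D$ of an end of its window. This event has probability tending to one, because $mD/\Delta\to0$.

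**Step 1: the form of the fits.** On $\mathcal E$, summation by parts and Cauchy–Schwarz give

$$|\langle Z,F\rangle|\le C\|F\|\sqrt{j\log n}\quad\text{for any sequence $F$ with $j$ affine pieces.}\tag{8}$$

Let $g$ be one of the fits. Its class contains some $g^*$ with $\|g^*-\mu\|^2\le K^2m\epsilon$. Optimality gives $\|g-\mu\|^2\le\|g^*-\mu\|^2+2\langle Z,g-g^*\rangle$. With (8), this yields $\|g-\mu\|^2\le Cm\log n$.

Suppose $g$ were convex or concave on $(\tau_i-2D,\tau_i+2D]$. For $t\in(\tau_i,\tau_i+D]$, the values of $\mu$ at $t-2D,t-D,t,t+D$ have second differences $\delta_i$ and $-\delta_i$. So $|g-\mu|\ge\delta/4$ at one of these four points. This gives $\|g-\mu\|^2\ge D\delta^2/16$, a contradiction for large $C_1$.

Each of these $m$ intervals therefore meets a transition of each of the first two fits, and contains two changepoints of the third. This uses up all the changes. So $g$ consists of $m+1$ straight lines, with the $i$th consecutive pair joined by one segment. The ends $s_i<t_i$ of that segment lie in $\mathcal N_i=[\tau_i-3D,\tau_i+3D]$.

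Each line covers at least $\Delta/2$ points outside these neighbourhoods. It is therefore within $e=O(\sqrt{m\log n/\Delta})$ of the true level there, and also when extended across the adjoining neighbourhoods.

**Step 2: the joins are nearly optimal for known levels.** In window $i$, consider the ramp between the true levels that starts at $s$ and ends at $t$. Up to a constant, its log-likelihood is

$$\Lambda(s,t)=\frac1{t-s}\sum_{u=s}^{t-1}X(u)+\frac{\theta^2}{12}\Big(t-s-\frac1{t-s}\Big).$$

Call $(s,t)$ admissible if $t-s$ is $1$, $w$ or any positive integer, according to the fit.

Moving the $i$th join to an admissible pair in $\mathcal N_i$, with the lines fixed, gives another member of the class. On $\mathcal N_i$ it differs from the corresponding known-level ramp by a function with three affine pieces, bounded by $e$. Their residual sums of squares on $\mathcal N_i$ differ by

$$O(e\delta D+e\sqrt{D\log n})=O\big(\{(m\log n)^3/(\Delta\delta^2)\}^{1/2}\big)=o(1).$$

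So $(s_i,t_i)$ maximises $\Lambda$, to within $o(1)$, over admissible pairs in $\mathcal N_i$.

A ramp with an end outside $\mathcal N_i$ is at squared distance at least $c\delta^2D$ from the true step. By (8), its value of $\Lambda-X(\tau_i)$ tends to $-\infty$ uniformly. In contrast, on $\mathcal E$ the function $X$ varies by $O(\rho+\sqrt{\rho\log n})=o(1)$ over distances up to $B$. Hence $\Lambda(s,s+w)=X(s)+o(1)$, and $\Lambda(s,s+1)=X(s)$. Taking $s=\tau_i$ shows that the near-optimality holds over the whole window.

Let $\tilde X(u)=X(B\lceil u/B\rceil)$, and define $\tilde\Lambda$ by using $\tilde X$ in place of $X$. These depend only on block sums, and differ from $X$ and $\Lambda$ by $o(1)$. So there is a deterministic $\gamma_n\to0$ with the following properties. For the third fit, $(s_i,t_i)$ maximises $\tilde\Lambda$ to within $\gamma_n$. For the other two, $s_i$ maximises $\tilde X$ to within $\gamma_n$.

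**Step 3: the data used by the fits.** Let $\mathcal A_i$ be the set of blocks in window $i$ within distance $B$ of a coordinate of any such near-maximiser of $\tilde\Lambda$ or $\tilde X$. It is a function of that window's summary $U$. Let $\mathcal F_i$ be generated by $U$ and $(\mathbf y_b)_{b\in\mathcal A_i}$. Let $\mathcal F$ be generated by all the $\mathcal F_i$ and the data outside the windows.

Restrict each class to functions that are affine on every window block outside the $\mathcal A_i$. For such functions $2\langle y,g\rangle-\|g\|^2$ is determined by $\mathcal F$, so the restricted fits are $\mathcal F$-measurable.

The unrestricted fits are almost surely unique. By Step 2 they equal the restricted fits with $\mathbf P$-probability tending to one. By contiguity the same holds under $\mathbf Q$. It remains to compare $\mathbf P$ and $\mathbf Q$ on $\mathcal F$.

**Step 4: $\rho|\mathcal A_i|\to0$ in $\nu$-probability.** It suffices to work under $\nu_b$ with $\rho\min(b,N-b)\to\infty$, using the Brownian representation from Lemma B.1. Measure time from $bB$ in units of $\theta^{-2}$, and subtract $X(bB)$. Then $\tilde X$ and $\tilde\Lambda$ converge almost surely, and locally uniformly, to $\xi$ and to

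$$\Xi(u,u')=\frac1{u'-u}\int_u^{u'}\xi+\frac{u'-u}{12},\qquad u\le u',$$

where $\Xi(u,u)=\xi(u)$.

With $d=\max(|u|,|u'|)$, we have $\Xi(u,u')\le-d/24+\sup_{|t|\le d}|W(t)|$. The same bound holds for $\tilde\Lambda$ and $\tilde X$, up to an additive constant and with the supremum over $|t|\le d+1$. So the near-maximisers stay in a random compact set.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximiser (Kim and Pollard, 1990, Lemma 2.6). This applies to $\xi$, and to $\Xi$ because distinct pairs give distinct ramps. Thus $\mathcal A_i$ lies in three intervals whose rescaled lengths tend to zero. As a block has rescaled length $\rho$, the claim follows.

**Step 5: the information retained.** We have $E_\nu(T\mid\mathcal F_i)=\sum_{b\in\mathcal A_i}p_bh^\circ(\mathbf y_b)$. Conditioning on $U$, its fourth moment is at most $C\lambda^4E_\nu(\sum_{b\in\mathcal A_i}p_b^2)^2$.

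With $R=\max_bp_b/\rho$,
$$\rho^{-1}\sum_{b\in\mathcal A_i}p_b^2\le\min\{R,\ \rho|\mathcal A_i|R^2\}.$$
The right side tends to zero in $L^2(\nu)$, by Step 4 and Lemma B.1(1). Together with (6), this gives $\|E_\nu(H\mid\mathcal F_i)\|_4=o(\sqrt\iota)$.

The $\chi^2$ divergence of $Q$ from $P$ on $\mathcal F_i$ is therefore

$$\chi_i^2=E_\nu\frac{E_\nu(H\mid\mathcal F_i)^2}{E_\nu(G\mid\mathcal F_i)}\le\|E_\nu(H\mid\mathcal F_i)\|_4^2\,\|1/G\|_2=o(\kappa_w\delta_i^6).$$

The windows are independent, so the divergence of $\mathbf Q$ from $\mathbf P$ on $\mathcal F$ is $\prod_i(1+\chi_i^2)-1\le e^{o(I)}-1\to0$. By Step 3, any test based on the fits has rejection probabilities under $\mathbf P$ and $\mathbf Q$ that differ by $o(1)$. The first is at most its size, and the second is at least its minimum power. ∎
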